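# When Is Input Perturbation Optimal? Sharp Limits for Unbiased Publishing of Open Graph Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo et al. publish an $n\times p$ table with $\mathcal N(0,\sigma^2)$ noise on every entry, so that users can estimate the graphical lasso objective without bias. We determine how far any mechanism with the same entry-level privacy can improve on this, even one run by a trusted curator. For standardized Gaussian data with $p\gg n\gg\sigma^2$, the optimal mean squared error per covariance entry is asymptotically $(1+\sigma^2)^2/n$ if $\sigma\le1$ and $4\sigma^2/n$ if $\sigma\ge1$. Input perturbation is therefore optimal, constant included, exactly when the signal-to-noise ratio is at least 0 dB. For bounded data under $\mu$-Gaussian differential privacy, we find the optimal variance of unbiased $k$-th order moments, up to factors depending only on $k$, whenever $p\ge n$ and $\mu\le1$. For $n\ge\mu^{-2}$ it is $1/(n\mu^{2k-2})$, against $1/(n\mu^{2k})$ for input perturbation.

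## 1 Introduction

A publisher of open data does not know which analyses its users will run. Unbiased releases suit this situation, because users can pool them across publishers and insert them into estimating equations without accumulating systematic error.

Guo, Wu, Liao, Lee, Chen and Weng [1] take this approach to graph structure learning. The publisher releases $\tilde X=X+E$, where $E$ has independent $\mathcal N(0,\sigma^2)$ entries. The user runs the graphical lasso on $\frac1n\tilde X^\top\tilde X-\sigma^2I$. Privacy is measured by Gaussian differential privacy (GDP), and two tables are neighbors if they differ in one *entry*.

Their publisher is trusted and sees the whole table, yet their mechanism treats each entry separately. We ask how much this loses. In low dimension it loses a great deal, since adding noise to the covariance matrix costs variance of order only $p/(n\mu)^2$. The graphical lasso, however, is designed for $p\gg n$.

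We make three contributions.

1. **An exact threshold.** We prove a sharp bound on the Fisher information about edges that any private release can retain. When $p\gg n$, no unbiased mechanism asymptotically beats that of [1] for $\sigma\le1$. For $\sigma>1$, compressing the rows before adding noise is strictly better and is optimal (Theorems 1 and 2).
2. **Interactions of every order.** For bounded or binary data we find the optimal variance of $k$-th order moments, with no logarithmic gap. When $p\ge n\ge\mu^{-2}$, a curator can save a factor of order $\mu^{-2}$ over input perturbation and no more, whatever $k$ is (Theorem 3).
3. **The worst-case constant.** For covariances of bounded data at high privacy, the optimal variance is $(16+o(1))/(n\mu^2)$ (Theorem 4).

**Table 1.** Mean squared error per moment for binary data, with $k$ fixed and $p\gg n\gg\mu^{-2}\gg1$.

| Approach | Unbiased | $k=2$ | $k\ge3$ |
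|---|---|---|---|
| Gaussian noise on each moment | ✓ | $\sim4p/(n\mu)^2$ | $\Theta(p^{k-1}/(n\mu)^2)$ |
| Input perturbation [1], $\sigma=2/\mu$ | ✓ | $\sim16/(n\mu^4)$ | $\Theta(1/(n\mu^{2k}))$ |
| Noisy sketch [2] | ✓ | $O(1/(n\mu^2))$ | not treated |
| Projection mechanism [3] | × | $O(1/(n\mu))$ | $O(1/(n\mu))$ |
| Lower bound by the method of [4] | ✓ | $\Omega(1/(n\mu^2))$ | $\Omega(1/(n\mu^2))$ |
| **Optimum (this paper)** | ✓ | $\sim16/(n\mu^2)$ | $\Theta(1/(n\mu^{2k-2}))$ |

## 2 Related Work

**Entry-level privacy in data publishing.** Kenthapadi et al. [2] publish a random projection plus Gaussian noise. They compute the variance of the resulting unbiased distance estimates, tune the sketch dimension, and compare with direct noise addition and randomized response. Our mechanisms are variants of theirs. Our main contribution is the matching lower bounds over all mechanisms. Ghazi et al. [3, Theorem 11] obtain mean squared error $O(\sqrt k/(n\mu))$ for $k$-way marginals with a biased mechanism. Together with Theorem 3, this shows that unbiasedness costs a factor $\Omega_k(\mu^{3-2k})$ when $p\ge n\ge\mu^{-2}$.

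**Unbiased private estimation.** Nikolov and Tang [4] show that, under record-level privacy, adding Gaussian noise to the statistic is nearly optimal among unbiased mechanisms. They use the Hammersley–Chapman–Robbins inequality. In our setting that argument gives $\Omega_k(1/(n\mu^2))$ for $p\ge n$, as in (9) below. This is the right order for $k=2$ and $n\ge\mu^{-2}$. It gives neither our constants nor the growth of the exponent with $k$.

**Columns held by different parties.** Amorino and Gloter [5] study joint moments when each entry is privatized separately. Chakraborty, Auddy and Cai [6] and Zare Moayedi et al. [7] find minimax rates for correlations and covariances split between two servers, using noisy batch sums. Those lower bounds rely on the separation of the parties and do not apply to a curator. Ours assume no separation.

**Techniques.** Lemma 1 is the integration by parts used in score attacks [8]. The sharp constant comes from applying it to a cubic test function and exploiting positive semidefiniteness. Lemma 2 is a relative of the level-$k$ inequalities of Boolean analysis [9]. Sketching with roots of unity is due to Ganguly [10].

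## 3 Preliminaries

### 3.1 Sparse Graph Estimation and Unbiased Releases

Let $X$ have rows $x_1,\dots,x_n$, and put $G=X^\top X$ and $S=G/n$. The graphical lasso maximizes
$$J(\Theta;S)=\log\det\Theta-\operatorname{Tr}(S\Theta)-\lambda\|\Theta\|_1 .$$
For symmetric $\hat S$, the objective $J(\Theta;\hat S)$ is unbiased for all $\Theta$, as in [1, Theorem 3], if and only if $\mathbb E[\hat S\mid X]=S$.

More generally, for $Q\subseteq[p]$ write $x^Q=\prod_{j\in Q}x_j$ and $S_Q=\frac1n\sum_ix_i^Q$. These are the sufficient statistics of binary graphical models with higher-order interactions. An *unbiased release of order $k$* outputs $(\hat S_Q)_{|Q|=k}$ with $\mathbb E[\hat S_Q\mid X]=S_Q$ for every input $X$.

Throughout, $\|\cdot\|$ is the operator norm, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $|\cdot|$ is the Euclidean norm. The positive constants $c,C$ are absolute unless subscripted, and may change from line to line.

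### 3.2 Gaussian Differential Privacy

Call two laws $\nu,\nu'$ *$\mu$-close* if their trade-off function is at least that of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. We use three facts from [11].

- **(G1)** $\mathcal N(v,\sigma^2I)$ and $\mathcal N(v',\sigma^2I)$ are $|v-v'|/\sigma$-close.
- **(G2)** Closeness survives post-processing, and the values of $\mu^2$ add under composition.
- **(G3)** If $\nu,\nu'$ are $\mu$-close, a single Markov kernel maps $\mathcal N(-\mu/2,1)$ to $\nu$ and $\mathcal N(\mu/2,1)$ to $\nu'$ (Blackwell's theorem).

By (G3), $\chi^2(\nu'\|\nu)\le e^{\mu^2}-1$. Hence Cauchy–Schwarz gives
$$|\mathbb E_{\nu'}f-\mathbb E_\nu f|\le\sqrt{e^{\mu^2}-1}\,(\mathbb E_\nu f^2)^{1/2}.\tag{1}$$

## 4 Threat Model and Privacy Assumptions

A trusted publisher holds $X$ and releases $Y=\mathcal M(X)$, where $\mathcal M$ is any randomized map into a standard Borel space. The adversary knows $\mathcal M$ and all entries of $X$ but one. For bounded data we use the model of [1], scaled so that the bound is 1.

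**Definition 1.** A mechanism on $[-1,1]^{n\times p}$ is *$\mu$-GDP* if its output laws are $\mu$-close whenever the inputs differ in one entry.

Gaussian data are unbounded, so for them we let the guarantee scale with the size of the change, as in the metric notions of privacy discussed in [3].

**Definition 2.** A mechanism on $\mathbb R^{n\times p}$ is *$\sigma$-private* if, for every $t$, its output laws are $|t|/\sigma$-close whenever the inputs differ by $t$ in one entry.

Definition 2 is exactly the entry-level guarantee that publishing $X+E$ provides. On bounded data, that release is $\mu$-GDP if and only if $\sigma\ge2/\mu$.

## 5 Methodology

### 5.1 Edge Information in a Private Release

In a Gaussian graphical model at $\Theta=I$, the score for the weight of edge $\{j,j'\}$ is $-G_{jj'}$. The raw data therefore carry Fisher information $n$ about that weight. The score of the release is $-\mathbb E[G_{jj'}\mid Y]$, so the average fraction of edge information retained is
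$$\mathcal I=\frac1{np(p-1)}\sum_{j\ne j'}\mathbb E\big(\mathbb E[G_{jj'}\mid Y]\big)^2 .$$
When $X$ has uniform sign entries, $\mathcal I$ has the same meaning for the Ising model. Define
$$h(\sigma)=\begin{cases}(1+\sigma^2)^2,&\sigma\le1,\\ 4\sigma^2,&\sigma\ge1,\end{cases}\qquad\qquad \rho=\sqrt{\frac{n+\log p}{p}} .$$

**Theorem 1 (Information bound).** *There are absolute constants $C,\rho_0>0$ with the following property. Let $\rho\le\rho_0$ and $0<\sigma^2\le p$. Suppose that either*

*(a) $X$ has independent standard Gaussian entries and $\mathcal M$ is $\sigma$-private, or*

*(b) $X$ has independent uniform sign entries and $\mathcal M$ is $\mu$-GDP, where $\sigma^2=4/(e^{\mu^2}-1)$.*

*Then*
$$\mathcal I\le\frac{1+C\rho}{h(\sigma)} .$$

See Appendix A.1 for the proof. The theorem does not assume unbiasedness.

### 5.2 Optimal Publishing of Continuous Data

In case (a), input perturbation has $\mathcal I=(1+\sigma^2)^{-2}$, which meets the bound for $\sigma\le1$. For larger $\sigma$, the publisher should compress the table until each row has signal-to-noise ratio one.

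> **Algorithm 1: Compress, then perturb.**
> 1. Set $m=\min\{n,\lceil n/\sigma^2\rceil\}$. Fix $\Phi\in\mathbb R^{m\times n}$ with unit columns and $\Phi\Phi^\top=\frac nmI$.
> 2. Draw a diagonal matrix $D$ of independent uniform signs, and $E\in\mathbb R^{m\times p}$ with independent $\mathcal N(0,\sigma^2)$ entries.
> 3. Publish $Y=\Phi DX+E$. The user computes $\hat S=(Y^\top Y-m\sigma^2I)/n$.

The matrix $\Phi$ exists because, by the Schur–Horn theorem, some rank-$m$ orthogonal projection of $\mathbb R^n$ has constant diagonal. For $\sigma\le1$ we have $m=n$, and $\hat S$ has the same law as the estimator of [1].

Fix $\Lambda\ge1$. Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and $\|\Sigma\|\le\Lambda$. Define
$$\mathcal R=\inf_{\hat S}\ \sup_\Sigma\ \frac1{p(p-1)}\sum_{j\ne j'}\mathbb E(\hat S_{jj'}-\Sigma_{jj'})^2,$$
where the infimum is over all $\sigma$-private unbiased releases of order 2.

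**Theorem 2 (Threshold at 0 dB).** *If $\rho\le\rho_0$ and $0<\sigma^2\le n$, then*
$$1-C\rho\ \le\ \frac{n\mathcal R}{h(\sigma)}\ \le\ 1+\frac{\sigma^4}{4n^2}+\frac{\Lambda-1}{p-1},$$
*and Algorithm 1 achieves the upper bound. In particular, for fixed $\sigma$, as $n\to\infty$ and $p/n\to\infty$, input perturbation is asymptotically minimax if and only if $\sigma\le1$.*

See Appendix A.2 for the proof.

### 5.3 Bounded and Discrete Data

Define the optimal worst-case variance
$$V_k=\inf_{\hat S}\ \sup_{X\in[-1,1]^{n\times p}}\ \binom pk^{-1}\sum_{|Q|=k}\operatorname{Var}(\hat S_Q\mid X),$$
where the infimum is over all $\mu$-GDP unbiased releases of order $k$.

**Theorem 3 (Interactions of every order).** *Let $2\le k\le p$ and $0<\mu\le1$. If $p\ge n$ or $k=2$, then, up to factors depending only on $k$,*
$$V_k\asymp\frac{\min\{p,\mu^{-2}\}^{k-2}\,\min\{p,\ n+\mu^{-2}\}}{n^2\mu^2}.$$
*The lower bound holds for every $n$, and it holds even if the inputs are restricted to sign matrices.*

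See Appendix A.3 for the proof.

**Theorem 4 (Worst-case constant).** *If $\mu\to0$, $n\mu^2\to\infty$ and $p/n\to\infty$, then*
$$V_2=\frac{16+o(1)}{n\mu^2}.$$

See Appendix A.4 for the proof.

## 6 Privacy–Utility Trade-off

Table 2 evaluates the limiting formulas of Theorem 2.

**Table 2.** Factor by which privacy inflates the mean squared error, for $p\gg n\gg\sigma^2$.

| Signal-to-noise ratio | 20 dB | 10 dB | 0 dB | −10 dB | −20 dB |
|---|---|---|---|---|---|
| Input perturbation | 1.02 | 1.21 | 4 | 121 | 10201 |
| Best unbiased mechanism | 1.02 | 1.21 | 4 | 40 | 400 |

These comparisons use the privacy of the published table $\tilde X$. Theorem 1 of [1] asserts a much stronger guarantee for its covariance matrix alone, and Theorem 3 rules this out for the sensitivity used there.

To see this, take sign matrices, for which their column-norm constant is $C_0=1/n$, and take $\Delta_f=8/n$ as in [1, Section 6.4]. The assertion is then that $\sigma^2=32/n$ gives 1-GDP. The resulting unbiased release would have variance $(2\sigma^2+\sigma^4)/n=O(n^{-2})$. Theorem 3 requires $\Omega(\min\{n,p\}/n^2)$. So for large $n$ and $p$, no unbiased mechanism achieves the asserted trade-off.

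## 7 Conclusion

In high dimension, noise on the raw entries is an asymptotically optimal unbiased way to publish a Gaussian covariance exactly when the noise is no stronger than the signal. At high privacy a curator can save one factor of $\mu^{-2}$, for interactions of any order.

Our bounds concern unbiased releases and Fisher information. They do not limit biased procedures that output only a selected edge set. We leave open the exact constant for $p\asymp n$, and the order of $V_k$ for $k\ge3$ and $n>p>\mu^{-2}$.

## Appendix A: Mathematical Proofs

### A.1 Proof of Theorem 1

Let $f(X,Y)$ be a polynomial in $X$ whose coefficients are functions of $Y$ with all moments finite. Let $X^{ij}$ denote $X$ with entry $(i,j)$ negated. Define
$$\delta_{ij}f=\begin{cases}X_{ij}f-\partial f/\partial X_{ij}&\text{in case (a)},\\ \tfrac12X_{ij}\big(f(X,Y)+f(X^{ij},Y)\big)&\text{in case (b)}.\end{cases}$$
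For an $n\times p$ matrix $F$ of such polynomials, put $\delta F=\sum_{i,j}\delta_{ij}F_{ij}$.

**Lemma 1.** $\ \mathbb E\,\delta F\le\sigma^{-1}\sqrt{np}\,(\mathbb E\|F\|_F^2)^{1/2}$.

*Proof.* By Cauchy–Schwarz it suffices to show $|\mathbb E\,\delta_{ij}f|\le\sigma^{-1}(\mathbb Ef^2)^{1/2}$.

In case (a), let $e_{ij}$ be the matrix unit. A change of variables gives
$$\mathbb Ef(X,\mathcal M(X+te_{ij}))=\mathbb E\big[f(X-te_{ij},Y)\,e^{tX_{ij}-t^2/2}\big].$$
By dominated convergence, the right side has derivative $\mathbb E\,\delta_{ij}f$ at $t=0$. Applying (1) for each fixed $X$ shows that the left side differs from $\mathbb Ef$ by at most $(e^{t^2/\sigma^2}-1)^{1/2}(\mathbb Ef^2)^{1/2}$. Divide by $|t|$ and let $t\to0$.

In case (b), exchanging $X$ and $X^{ij}$ gives
$$\mathbb E\,\delta_{ij}f=\tfrac12\mathbb E\big[X_{ij}\big(f(X,\mathcal M(X))-f(X,\mathcal M(X^{ij}))\big)\big].$$
Now apply (1) for each fixed $X$. ∎

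**Two identities.** Let $P$ be a symmetric $p\times p$ matrix depending only on $Y$. In both cases
$$\delta(XP)=\langle P,G-nI\rangle .$$
Next consider $(XPG)_{ij}=\sum_{a,b,r}X_{ia}P_{ab}X_{rb}X_{rj}$. In case (a), differentiating the three factors of $X$ gives
$$\delta(XPG)=\langle P,\ G^2-(n+1+p)G\rangle .$$
In case (b), $\delta_{ij}f$ keeps the monomials of $X_{ij}f$ that have odd degree in $X_{ij}$. There are two kinds.

- The terms with $r\ne i$ and $a\ne j$ sum to $\langle P,G^2-pG-(n-1)G\rangle$.
- The terms with $r=i$ and exactly one of $a,b$ equal to $j$ sum to $2\langle P,G-nI\rangle$.

Hence in both cases
$$\delta(XPG)\le\langle P,\ G^2-(p-2)G\rangle\qquad\text{whenever }P\succeq0.\tag{2}$$

**Splitting the posterior mean.** Let $A=\mathbb E[G\mid Y]-nI$, so that $A\succeq-nI$. Write $A=A_0+P$, where $P$ is the spectral part of $A$ with eigenvalues greater than $n$. Put $\alpha=\mathbb E\|A_0\|_F^2$ and $\beta=\mathbb E\|P\|_F^2$. Then
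$$\mathcal I\le\frac{\alpha+\beta}{np(p-1)}.\tag{3}$$

**Small eigenvalues.** Take $F=XA_0$. Conditioning on $Y$ gives $\mathbb E\,\delta F=\alpha$ and
$$\mathbb E\|F\|_F^2=\mathbb E\operatorname{Tr}\big(A_0(A+nI)A_0\big)\le2n\alpha .$$
Lemma 1 yields $\alpha\le2n^2p/\sigma^2$. Also $\alpha\le n^2p$, since $\|A_0\|\le n$. As $h(\sigma)\le4\max\{1,\sigma^2\}$, we get
$$\alpha\le8n^2p/h(\sigma).\tag{4}$$

**Large eigenvalues.** By [12, Theorem 4.6.1], $\|X\|\le\sqrt p+C(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$. So for a suitable $L=(1+C\rho)p$, the event $\Omega=\{\|G\|\le L\}$ has probability at least $1-2p^{-100}$. Set
$$H=G/L,\qquad F=XP(I-H),\qquad W=P^{1/2}HP^{1/2}.$$
On $\Omega$ we have $0\preceq H\preceq I$. There, (2) and $(I-H)^2\preceq I-H$ give
$$\delta F\ge\langle P,G-nI\rangle-\frac{L-p+2}{L}\langle P,G\rangle,$$
$$\|F\|_F^2=L\operatorname{Tr}\big(PHP(I-H)^2\big)\le L\operatorname{Tr}\big(PHP(I-H)\big)=L\langle W,P-W\rangle .$$

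The event $\Omega^c$ is negligible. Every term in these two displays is bounded in absolute value by $C(p+\|G\|_F)^3(1+\|P\|_F)^2$. Since $\|G\|_F\le\|X\|_F^2$, $\|P\|_F\le\mathbb E[\|G\|_F\mid Y]$ and $n\le p$, this bound has $L^2$ norm $O(p^{10})$. So $\Omega^c$ contributes $O(p^{-40})$ to each expectation, and a small $\rho_0$ forces $p$ to be large.

We have $\mathbb E\langle P,G-nI\rangle=\beta$. The nonzero eigenvalues of $P$ exceed $n$, so
$$\beta\le\mathbb E\langle P,G\rangle=\beta+n\,\mathbb E\operatorname{Tr}P\le2\beta .$$
Writing $w=(\mathbb E\|W\|_F^2)^{1/2}$, we conclude that
$$\mathbb E\,\delta F\ge(1-C\rho)\beta-1,\qquad \mathbb E\|F\|_F^2\le L\big(w\sqrt\beta-w^2\big)+1.\tag{5}$$

Define $\theta\ge0$ by $\beta=nL^2\theta^2$. The matrix $W$ has rank at most $n$, so
$$w\ge\frac{\mathbb E\operatorname{Tr}W}{\sqrt n}=\frac{\mathbb E\langle P,G\rangle}{L\sqrt n}\ge\theta\sqrt\beta .$$
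Therefore $w\sqrt\beta-w^2\le\beta\,\psi(\theta)$, where $\psi(\theta)=\max_{t\ge\theta}t(1-t)$.

We claim that $\theta^2\le(1+C\rho)/h(\sigma)$. We may assume $\theta^2>1/h(\sigma)$. Since $h(\sigma)\le4p$, this gives $\beta\ge p/4$, and hence $1\le4\rho\beta$. Lemma 1, (5) and $p\le L$ now give
$$(1-C\rho)^2\sigma^2\theta^2\le\psi(\theta)+4\rho .$$

- If $\sigma\ge1$, the claim follows from $\psi\le1/4$.
- If $\sigma<1$, then $\theta>1/2$ and $\psi(\theta)=\theta(1-\theta)$. Dividing by $\theta$ gives $(1-C\rho)^2\sigma^2\theta\le1-\theta+8\rho$. Hence $\theta\le(1+C\rho)/(1+\sigma^2)$, and the claim follows.

Thus $\beta\le(1+C\rho)np^2/h(\sigma)$. Combining this with (3), (4) and $n/p\le\rho$ proves the theorem. ∎

### A.2 Proof of Theorem 2

**Lower bound.** Let $X$ have independent standard Gaussian or uniform sign entries, and let $Y=\hat S$ be an unbiased release of order $k$ with finite second moments. Put $a_Q=\mathbb E[nS_Q\mid Y]$. Then
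$$\mathbb E[\hat S_Qa_Q]=n\,\mathbb E[\hat S_QS_Q]=n\,\mathbb ES_Q^2=1 .$$
Summing over $Q$ and applying Cauchy–Schwarz gives
$$\frac1n+\binom pk^{-1}\sum_Q\mathbb E\operatorname{Var}(\hat S_Q\mid X)=\binom pk^{-1}\sum_Q\mathbb E\hat S_Q^2\ \ge\ \frac{\binom pk}{\mathbb E|a|^2}.\tag{6}$$
For $k=2$ the right side equals $1/(n\mathcal I)$. In the Gaussian case the middle expression is the risk at $\Sigma=I$. Theorem 1(a) now gives the lower bound.

**Upper bound.** The columns of $\Phi D$ are unit vectors, so Algorithm 1 is $\sigma$-private by (G1), even if $D$ is published. It is unbiased because $\mathbb E[D\Phi^\top\Phi D]=I$.

The rows of $Y$ are independent $\mathcal N(0,\frac nm\Sigma+\sigma^2I)$. Hence for $j\ne j'$,
$$n\,\mathbb E(\hat S_{jj'}-\Sigma_{jj'})^2=\frac nm\Big(1+\frac{m\sigma^2}n\Big)^2+\frac nm\Sigma_{jj'}^2 .$$
For $\sigma\le1$ the first term is $h(\sigma)$. For $\sigma>1$, put $u=m\sigma^2/n\in[1,1+\sigma^2/n]$. The first term is then
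$$\sigma^2\Big(4+\frac{(u-1)^2}u\Big)\le h(\sigma)\Big(1+\frac{\sigma^4}{4n^2}\Big).$$
For the second term, use $n/m\le h(\sigma)$ and $\sum_{j\ne j'}\Sigma_{jj'}^2\le(\Lambda-1)p$.

The same formula with $m=n$ shows that input perturbation has risk $((1+\sigma^2)^2+o(1))/n$. Finally, $(1+\sigma^2)^2>4\sigma^2$ for $\sigma>1$. ∎

### A.3 Proof of Theorem 3

**Lemma 2.** *Let $X$ be a uniform sign matrix, let $\mathcal M$ be $\mu$-GDP with $\mu\le1$, and let $a_Q=\mathbb E[nS_Q\mid Y]$ for $|Q|=k\ge2$. Then*
$$\mathbb E|a|^2\le C_k\,np\mu^2\,\Gamma,\qquad\text{where }\ \Gamma=(1+p\mu^2)^{k-2}\min\{n+p,\ n(1+p\mu^2)\}.$$

*Proof.* Write $\mathbb E_Y$ for expectation given $Y$. Define
$$\mathcal F_{ij}=\sigma(Y,X_{i1},\dots,X_{i,j-1}),\qquad m_{ij}=\mathbb E[X_{ij}\mid\mathcal F_{ij}],\qquad U_{ij}=\sum_{j'\le j}m_{ij'}^2 .$$
Note that $U_{ij}$ is $\mathcal F_{ij}$-measurable.

*Step 1: the conditional means are small.* Given the other entries, (G3) lets us generate $Y$ from $\zeta=\mu X_{ij}/2+g$, with $g$ standard Gaussian. So $m_{ij}$ is a conditional expectation of $\mathbb E[X_{ij}\mid\zeta]=\tanh(\mu\zeta/2)$. Jensen's and Minkowski's inequalities give, for every $q\ge1$,
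$$\|m_{ij}\|_{L^q}\le C_q\mu,\qquad\|U_{ip}\|_{L^q}\le C_q\,p\mu^2.\tag{7}$$

*Step 2: a maximal operator norm.* For $v\in\mathbb R^p$ let $\xi_i(v)=\max_t|\sum_{j\le t}X_{ij}v_j|$, and put
$$N^2=\sup_{|v|=1}\sum_i\xi_i(v)^2 .$$
For a unit vector $v$, the maximal Hoeffding inequality gives $\Pr(\xi_i>s)\le2e^{-s^2/2}$, so $\mathbb Ee^{\xi_i^2/4}\le3$. The map $v\mapsto(\sum_i\xi_i(v)^2)^{1/2}$ is a norm. A $\frac12$-net of the sphere with at most $5^p$ points therefore gives $\Pr(N^2>4s)\le5^p3^ne^{-s/4}$. Hence $\|N^2\|_{L^2}\le C(n+p)$.

*Step 3: polynomials of stopped rows.* For $u>0$, let $x_i(u)$ have coordinates $X_{ij}\mathbf 1\{U_{ij}\le u\}$. This is row $i$ with a terminal segment set to zero. For a homogeneous multilinear polynomial $f$ of degree $r$, let $|f|$ be the norm of its coefficient vector, and put
$$K_r(u)=\sup_{|f|=1}\mathbb E_Y\sum_if(x_i(u))^2 .$$
Then $K_0(u)=n$ and $K_1(u)\le\mathbb E_YN^2$.

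Group the monomials of $f$ by their last variable, so that $f=\sum_jx_jg_j$. Each $g_j$ has degree $r-1$ and involves only coordinates before $j$, and $\sum_j|g_j|^2=|f|^2$. We have
$$f(x_i(u))=\sum_j\mathbf 1\{U_{ij}\le u\}\,m_{ij}\,g_j(x_i(u))+\sum_j\mathbf 1\{U_{ij}\le u\}\,(X_{ij}-m_{ij})\,g_j(x_i(u)).$$
By Cauchy–Schwarz, the square of the first sum is at most $u\sum_jg_j(x_i(u))^2$. Given $Y$, the second is a sum of martingale differences, with second moment at most $\mathbb E_Y\sum_jg_j(x_i(u))^2$. Hence
$$K_r(u)\le2(1+u)K_{r-1}(u).$$
Let $u_\ell=2^\ell p\mu^2$ for $\ell\ge0$. Iterating down to either $K_1$ or $K_0$ gives
$$\|K_{k-1}(u_\ell)\|_{L^2}\le C_k2^{(k-1)\ell}\,\Gamma.\tag{8}$$

*Step 4: summing over scales.* Put $u_{-1}=-1$ and $\chi^\ell_{ij}=\mathbf 1\{u_{\ell-1}<U_{ij}\le u_\ell\}$. Define
$$a^\ell_Q=\mathbb E_Y\sum_i\chi^\ell_{i,\max Q}\,x_i^Q,\qquad B_\ell=\mathbb E_Y\sum_{i,j}\chi^\ell_{ij}m_{ij}^2 ,$$
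so that $a=\sum_{\ell\ge0}a^\ell$.

Let $f=\sum_jx_jg_j$ be the polynomial with coefficients $a^\ell$, which depend only on $Y$. The variable $\chi^\ell_{ij}g_j(x_i)$ is $\mathcal F_{ij}$-measurable and equals $\chi^\ell_{ij}g_j(x_i(u_\ell))$. Therefore
$$|a^\ell|^2=\mathbb E_Y\sum_{i,j}\chi_{ij}^\ell X_{ij}\,g_j(x_i)=\mathbb E_Y\sum_{i,j}\chi^\ell_{ij}m_{ij}\,g_j(x_i(u_\ell))\le\sqrt{B_\ell K_{k-1}(u_\ell)}\ |a^\ell| .$$

The sum $\sum_j\chi^\ell_{ij}m_{ij}^2$ is at most $u_\ell$, and it vanishes unless $U_{ip}>u_{\ell-1}$. By (7) and Markov's inequality, that event has probability at most $C_k2^{-(2k+2)\ell}$. So $\|B_\ell\|_{L^2}\le C_k2^{-k\ell}np\mu^2$. With (8) and Cauchy–Schwarz,
$$\mathbb E|a^\ell|^2\le\mathbb E[B_\ell K_{k-1}(u_\ell)]\le C_k2^{-\ell}np\mu^2\Gamma .$$
Summing over $\ell$ by Minkowski's inequality proves the lemma. ∎

**Lower bound.** Fix a $\mu$-GDP unbiased release of order $k$. Let $v$ be $n^2$ times its largest average variance over sign matrices. Suppose first that $n\le p$. By (6) and Lemma 2,
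$$v+n\ \ge\ c_k\frac{np^{k-1}}{\mu^2\Gamma}\ \ge\ c_k\,\mu^{-2}\min\{p,\mu^{-2}\}^{k-2}\min\{p,n+\mu^{-2}\}.$$
To remove the additive $n$, it suffices to show
$$v\ge c_k\,n/\mu^2.\tag{9}$$

By Step 2 there is a sign matrix $X$ with $\|X\|^2\le Cp$. Fix it, and consider the following functions of the output:
$$Z_Q=n(\hat S_Q-S_Q(X)),\qquad f_{ij}=\sum_{Q\ni j}Z_Q\,x_i^{Q\setminus\{j\}} .$$
The mean of $f_{ij}$ is $0$ on input $X$ and $\pm2\binom{p-1}{k-1}$ on input $X^{ij}$. By (1), $\mathbb Ef_{ij}^2\ge c_kp^{2k-2}/\mu^2$ on input $X$.

Group the monomials of $f_{ij}$ by all their variables but the last. There are at most $p^{k-2}$ groups, and each is a sign times a linear form in $x_i$ whose coefficients do not depend on $i$. Cauchy–Schwarz gives
$$\sum_if_{ij}^2\le p^{k-2}\|X\|^2\sum_{Q\ni j}Z_Q^2 .$$
Taking expectations and summing over $j$ yields $\sum_Q\mathbb EZ_Q^2\ge c_knp^k/\mu^2$, which is (9).

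If $n>p$, fix $n-p$ rows to be all ones and subtract their contribution from $n\hat S_Q$. This gives an unbiased release for $p\times p$ tables with the same unnormalized variances. The factor $\min\{p,n+\mu^{-2}\}$ equals $p$ for both problems, so the bound carries over.

**Upper bound.** The vector $(S_Q)$ has sensitivity at most $\frac2n\binom{p-1}{k-1}^{1/2}$. Adding Gaussian noise to it gives
$$V_k\le4p^{k-1}/(n\mu)^2.\tag{10}$$

For a second mechanism, put $\sigma=2/\mu$ and $b=\lceil\sigma^2\rceil$. Split the rows into $\lceil n/b\rceil$ blocks of size at most $b$. Draw independent uniform $k$-th roots of unity $\omega_1,\dots,\omega_n$. For each block $B$ and column $j$, publish
$$y_{Bj}=\sum_{i\in B}\omega_iX_{ij}+z_{Bj},$$
where the real and imaginary parts of the $z_{Bj}$ are independent $\mathcal N(0,\sigma^2)$. Changing one entry moves one $y_{Bj}$ by at most 2, so this is $\mu$-GDP. Set
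$$\hat S_Q=\frac1n\operatorname{Re}\sum_B\prod_{j\in Q}y_{Bj}.$$
The expectation $\mathbb E[\omega_{i_1}\cdots\omega_{i_k}]$ is 1 if all indices agree and 0 otherwise, so $\hat S_Q$ is unbiased. Hoeffding's inequality gives $\mathbb E|y_{Bj}|^{2k}\le C_k\sigma^{2k}$. By Hölder's inequality and independence of the blocks,
$$V_k\le C_k\lceil n/b\rceil\,\sigma^{2k}/n^2\le C_k\,(n+\mu^{-2})\,\mu^{2-2k}/n^2.\tag{11}$$

For $k=2$, the smaller of (10) and (11) is the claimed bound. For $p\ge n$, use (10) if $p\le\mu^{-2}$. Otherwise use (11) together with $n+\mu^{-2}\le2p$. ∎

### A.4 Proof of Theorem 4

**Lower bound.** The hypotheses give $\rho\to0$ and $4/(e^{\mu^2}-1)\sim4/\mu^2=o(p)$. By (6) and Theorem 1(b),
$$V_2\ge\frac1{n\mathcal I}-\frac1n\ge\frac{16-o(1)}{n\mu^2}.$$

**Upper bound.** A plain sketch has extra variance when the columns are strongly correlated. We remove it by estimating a low-dimensional block of $G$ separately.

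*One sketch.* For $s>0$ let $m=\lceil n/s^2\rceil$. Let $\Phi\in\mathbb R^{m\times n}$ have independent uniform entries $\pm m^{-1/2}$, and let $E$ have independent $\mathcal N(0,s^2)$ entries. The release $Y=\Phi X+E$ is $(2/s)$-GDP, and $\hat G=Y^\top Y-ms^2I$ is unbiased for $G$.

For a fixed orthogonal projection $\Pi$ of $\mathbb R^p$, put $T(Z)=Z-\Pi Z\Pi$. This is an orthogonal projection for the Frobenius inner product. We claim that
$$\mathbb E\|T(\hat G-G)\|_F^2\le p(p+1)(4ns^2+s^4)+\frac{s^2}n\|T(G)\|_F^2.\tag{12}$$

The error is a sum of three uncorrelated terms:
$$\hat G-G=X^\top(\Phi^\top\Phi-I)X+\big(X^\top\Phi^\top E+E^\top\Phi X\big)+\big(E^\top E-ms^2I\big).$$
The last two have expected squared norms at most $2p(p+1)ns^2$ and $p(p+1)ms^4$. The matrix $\Phi^\top\Phi-I$ has zero diagonal, and its entries above the diagonal are uncorrelated with variance $1/m$. So the first term contributes at most
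$$\frac1{2m}\sum_{i,i'}\|T(x_ix_{i'}^\top+x_{i'}x_i^\top)\|_F^2=\frac{(\operatorname{Tr}G)^2-(\operatorname{Tr}\Pi G\Pi)^2+\|T(G)\|_F^2}m .$$
Since $\operatorname{Tr}G\le np$ and $n/s^2\le m\le n/s^2+1$, this proves (12).

*The mechanism.* Fix $\gamma\in(0,1/2)$ and put $\sigma=2/\mu$, so that $\sigma^2=o(n)$. Make three independent releases.

1. A pilot sketch $Y_0$ with $s_0^2=\sigma^2/\gamma$, having $m_0\le n$ rows and estimate $\hat G_0$.
2. A main sketch with $s_1^2=\sigma^2/(1-2\gamma)$ and estimate $\hat G_1$.
3. The matrix $G+Z$, where $Z$ has independent $\mathcal N(0,2p\sigma^2/\gamma)$ entries.

Changing one entry of $X$ moves $G$ by at most $\sqrt{8p}$ in Frobenius norm. The squared privacy parameters are therefore $\gamma\mu^2$, $(1-2\gamma)\mu^2$ and $\gamma\mu^2$, and the whole release is $\mu$-GDP.

Let $\Pi$ project onto the row space of $Y_0$, and output the symmetric part of
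$$\hat S=\frac1n\big(T(\hat G_1)+\Pi(G+Z)\Pi\big).$$
Given $\Pi$, this is unbiased for $S$.

*The error.* Since $T(Y_0^\top Y_0)=0$,
$$\|T(G)\|_F\le\|G-Y_0^\top Y_0\|_F\le\|G-\hat G_0\|_F+(n+s_0^2)\sqrt p .$$
Apply (12) to the pilot sketch with the zero projection, using $\|G\|_F\le np$. This gives $\mathbb E\|T(G)\|_F^2=o(n^2p^2)$, uniformly in $X$. Also
$$\mathbb E\|\Pi Z\Pi\|_F^2\le2n^2p\sigma^2/\gamma=o(np^2\sigma^2),$$
because $n=o(p)$. Applying (12) to the main sketch, conditionally on $\Pi$, we obtain
$$n^2\,\mathbb E\|\hat S-S\|_F^2\le\frac{4+o(1)}{1-2\gamma}\,np^2\sigma^2 .$$
Symmetrizing does not increase the error. Dividing by $n^2p(p-1)$ gives $\limsup n\mu^2V_2\le16/(1-2\gamma)$. Letting $\gamma\to0$ completes the proof. ∎
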